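# EXACT LIMITS ON RECOVERING THE ADVANTAGE OF EXPECTED OVER OBSERVED FISHER INFORMATION BY SIMULATION

Claude

*Autonomous unpublished manuscript*

# Abstract

Cao (2013) compared the inverse expected and inverse observed Fisher information matrices (FIMs) as estimates of an entry of the scaled covariance matrix of the maximum likelihood estimate (MLE). Multiplied by the sample size, their mean squared errors tend to constants $B$ and $B+A$, where $A\ge0$. The expected FIM, however, must often be simulated. We determine how much of the advantage $A$ can be recovered with a fixed number $N$ of pseudo-data sets.

We consider smooth i.i.d. models on a compact parameter box, and algorithms that learn about the model only through log-likelihood functions of real and simulated data. Risk is measured in the local asymptotic minimax sense, over nearby parameters and nearby models. If each data set reveals its total log-likelihood function, the least possible risk is exactly $B+A/(N+1)$, even when the simulations are chosen adaptively. In particular, the observed FIM is optimal in this sense among all estimates that depend only on the likelihood function. If each measurement reveals its own log-likelihood function, the least possible risk is $B+V_N$, where $V_N\le A/(N+1)$ is an explicit supremum over unbiased estimators of zero. For complete families, including Cao's Gaussian mixture on an identifiable parameter box, $V_N=0$ even when $N=0$.

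# Chapter 1

# Introduction

This chapter explains the question, reviews earlier work, and outlines our approach. Its last section collects the standard results used in Chapter 2.

## 1.1 Motivation

Let $\hat\theta_n=[\hat t_{n1},\dots,\hat t_{np}]^T$ be the MLE from $n$ observations. Write $F(\theta)$ for the expected FIM per observation and $\bar H(\theta)$ for the Hessian of the averaged negative log-likelihood. Cao (2013) judges an estimate $T$ of $n\operatorname{cov}(\hat t_{nr},\hat t_{ns})$ by its mean squared error (MSE). For regular i.i.d. models, her expansions give

$$n\,\mathrm{MSE}\big(F(\hat\theta_n)^{-1}(r,s)\big)\to B,\qquad n\,\mathrm{MSE}\big(\bar H(\hat\theta_n)^{-1}(r,s)\big)\to B+A, \tag{1.1}$$

with constants $A,B\ge0$ defined in Section 2.1. Her Section 4.2 asks for the best among all estimates. If the function $F$ is available, the first-order answer is classical: $B$ cannot be improved in the local minimax sense (Hájek, 1972).

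Often $F$ is not available. For that case, Cao's Appendix B proposes generating $N$ pseudo-data sets and averaging Hessian estimates computed from their log-likelihoods. With $N$ fixed and exact Hessians, the resulting Monte Carlo variance has the same order as the gap $A/n$. Hence (1.1) does not tell us what such a user can achieve. It also leaves open whether a better algorithm could obtain the entire advantage from a few pseudo-data sets, or from none.

## 1.2 Literature review

Efron and Hinkley (1978) favor the observed FIM for a variance conditional on an ancillary statistic. Lindsay and Li (1997) prove it optimal for the realized squared error. Both targets differ from the unconditional covariance, for which Cao (2013) favors the expected FIM. Jiang (2021) extends Cao's comparison to confidence levels. The theorems of Cao and Jiang treat $F$ as known.

The resampling method for computing $F$ is due to Spall (2005). It has been improved through feedback and independent perturbations (Spall, 2008; Wu, 2021) and through prior knowledge of some entries (Das, Spall, and Ghanem, 2010). Delattre and Kuhn (2019) and Soen and Sun (2021) compare score-based and Hessian-based averages. Coulton and Wandelt (2023) and Shi and Rojas (2026) give other simulation-based estimates. These works analyze particular procedures. We know of no earlier lower bound for Cao's problem that covers all adaptive simulation algorithms.

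The closest efficiency theory comes from Monte Carlo integration. Kong et al. (2003) and Tan (2004) regard the dominating measure as unknown and derive efficient estimates for a given collection of sampling distributions. We borrow that viewpoint. Owen and Zhou (2000) use the components of a sampling mixture as control variates, and He and Owen (2014) optimize the mixture weights. Portier and Segers (2019) show that a growing family of control variates can beat the usual Monte Carlo rate.

Theorem 2 below builds on those ideas. It adds an unknown parameter, a continuum of control variates, and a matching bound over adaptive designs. Theorem 1, our principal result, requires a different argument because the individual draws are hidden inside a sum.

## 1.3 New approach

We give an algorithm the entire log-likelihood function of each data set, exactly, up to an additive constant. This supplies every gradient, Hessian, and finite difference used by the methods in Cao's Appendix B. We then require good performance throughout an arbitrarily small neighborhood of the model. Some requirement of this kind is necessary, since an algorithm designed for a single model could have $F$ written into it.

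Suppose that $U$ is a bounded statistic with mean zero at every parameter value. Multiplying the density by $1+\tau U$ leaves all likelihood ratios unchanged, but it can change $F$. The difficulty of estimating $\tau$ then yields a lower bound.

A given model may have no nonzero statistic of this kind. We therefore append to each observation a nearly uninformative random *tag* that creates one. In the proof of Theorem 1, the resulting $U$ may have very large variance, so that individual measurements could reveal $\tau$ easily. The tag is designed so that summing the log-likelihoods discards this extra information.

## 1.4 Background

### 1.4.1 *Moment bounds*

By Rosenthal's inequality, a centered average of $n$ i.i.d. variables has $L^k$ norm at most $C_kn^{-1/2}$ times the $L^k$ norm of one variable, for $k\ge2$. On a box in $\mathbb R^p$, Sobolev's inequality gives $\sup|f|^k\le C\int(|f|^k+|\nabla f|^k)$ for $k>p$.

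### 1.4.2 *The van Trees inequality*

Consider positive densities that are continuously differentiable in a parameter $\zeta$, with mean-zero scores and locally bounded FIM $\mathcal I(\zeta)$. Let $\pi$ be a continuously differentiable, compactly supported prior density with finite Fisher information. For any estimate $T$, continuously differentiable target $\psi$, and nonzero vector $v$,

$$\int E_\zeta(T-\psi(\zeta))^2\,\pi\ \ge\ \frac{\big(\int v^T\nabla\psi\;\pi\big)^2}{\int v^T\mathcal I v\;\pi+\int(v^T\nabla\pi)^2/\pi}. \tag{1.2}$$

See Gill and Levit (1995).

Chapter 2 proves the two minimax theorems. Chapter 3 evaluates them in three models, and Chapter 4 discusses what remains open.

# Chapter 2

# Theoretical Analysis

Sections 2.1 and 2.2 define the algorithms, the conditions, and the risk. Section 2.3 contains five lemmas, from which Section 2.4 derives the main results.

## 2.1 Notation

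Let $\Theta\subset\mathbb R^p$ be a compact box, with points $\theta=[t_1,\dots,t_p]^T$, and let $\theta^*$ be an interior point. After a translation, we may assume $\Theta\subset(0,\infty)^p$.

A *model* $P=(P_\theta)_{\theta\in\Theta}$ is a family of positive densities $f(x,\theta)$ on some sample space. Fix a reference point $\theta^\circ\in\Theta$ and put

$$\rho_\theta(x)=f(x,\theta)/f(x,\theta^\circ),\qquad l(\theta,x)=-\log\rho_\theta(x).$$

This normalization removes the additive constant that depends on the dominating measure. For an i.i.d. sample, let $L(\theta)=\sum_{i=1}^n l(\theta,X_i)$. The MLE $\hat\theta_n$ is the lexicographically first minimizer of $L$. Primes denote derivatives in $\theta$, and bars denote sample averages.

Fix an entry $(r,s)$. Let $g(\theta)=F(\theta)^{-1}(r,s)$ and $J=F(\theta^*)^{-1}$. With derivatives and expectations taken at $\theta^*$, define

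$$b=(Jl''J)(r,s),\qquad a=b-E(b)-E(b\,l'^T)Jl', \tag{2.1}$$

$$A=E(a^2),\qquad B=\nabla g(\theta^*)^TJ\,\nabla g(\theta^*). \tag{2.2}$$

Thus $a$ is the residual of $b$ after projection on the constants and the score, and $E(ab)=A$. It is the random variable in Cao's condition A9. When $p=1$, we have $A=\gamma^2/F(\theta^*)^2$, where $\gamma$ is the statistical curvature of Efron (1975).

In an estimate based on $n$ observations, we replace the inverse of an FIM by zero if the smallest eigenvalue of that FIM is below $1/n$. Under our conditions, this affects an event of probability $O(n^{-k})$ for every $k$. It removes the need to assume integrability of the inverse.

Fix an integer budget $N\ge0$. We consider two classes of algorithms, both of which may be randomized.

**I.** A *whole-sample algorithm* receives the function $L_0=L$ of the real data. For $j=1,\dots,N$, it chooses $\vartheta_j\in\Theta$ using everything seen so far. It then receives the total function $L_j$ of $n$ fresh observations drawn at $\vartheta_j$.

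**II.** A *per-measurement algorithm* receives each function $l(\cdot,X_i)$ of the real data. It may then request $nN$ single observations at adaptively chosen parameter values, and it receives the function $l$ of each.

An algorithm outputs a real number $T_n$ and has no other access to the model generating the data. The basic and feedback methods in Cao's Appendix B are of type I. The method with independent perturbations per measurement is of type II.

## 2.2 Conditions

Put $M=\exp(\|l\|_\infty)+\|l\|_{C^4(\Theta)}$.

**C1.** The function $l(\cdot,x)$ belongs to $C^4(\Theta)$ for every $x$, and $E_{\theta^\circ}(M^k)<\infty$ for every $k$.

**C2.** $F(\theta^*)$ is positive definite, and $P_\theta\ne P_{\theta^*}$ for $\theta\ne\theta^*$.

All models below satisfy C1. This condition permits differentiation under the integral, so $E_\theta l'=0$ and $F(\theta)=E_\theta l''=E_\theta(l'l'^T)$. Condition C2 is the usual identifiability requirement.

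We write $P^n\to P$ if the law of $l$ under $\theta^\circ$ converges weakly in $C^4(\Theta)$ and every moment of $M$ stays bounded. The sample spaces may differ. This convergence is induced by the pseudometric

$$d(P,Q)=d_0(P,Q)+\sum_{k\ge1}2^{-k}\min\big\{1,\,|E^P_{\theta^\circ}M^k-E^Q_{\theta^\circ}M^k|\big\},$$

where $d_0$ is the Prokhorov distance between the laws of $l$. Expectations of continuous functions of $(l,\theta)$ that are bounded by a power of $M$ then converge uniformly in $\theta$. In particular, $A$ and $B$ are continuous in the model and the parameter wherever $F$ is nonsingular.

Suppose that the real data come from $Q_\theta$ and that the simulations also use the model $Q$. Define

$$R_n(T;Q,\theta)=nE\Big[\big(T_n-n\operatorname{cov}_{Q,\theta}(\hat t_{nr},\hat t_{ns})\big)^2\Big].$$

The *local risk* at $(P,\theta^*)$ is

$$R(T;P)=\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{d(Q,P)+|\theta-\theta^*|<\eta}R_n(T;Q,\theta). \tag{2.3}$$

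Let $R_-(T;P)\le R(T;P)$ be the same expression with $\liminf$ in place of $\limsup$.

To bound $R$ from above, it suffices to bound $\limsup R_n(T;P^n,\theta_n)$ along every sequence $(P^n,\theta_n)\to(P,\theta^*)$. Lower bounds pass to limits of models:

$$Q^k\to P\quad\Longrightarrow\quad R_-(T;P)\ge\limsup_k R_-(T;Q^k). \tag{2.4}$$

Indeed, every ball around $P$ contains a ball around $Q^k$ for all large $k$.

## 2.3 Preliminary results

We write $O_L(c_n)$ for a random quantity whose $L^k$ norm is $O(c_n)$ for every $k$. Lemma 1 is a version of Cao's Lemmas 1–4 in which the model may vary with $n$ and the remainders are controlled in moments.

**Lemma 1**

Suppose that $P$ satisfies C2 and $(P^n,\theta_n)\to(P,\theta^*)$. Sample from $P^n_{\theta_n}$, and let $F_n,g_n,J_n,a_n$ be the quantities of Section 2.1 for $(P^n,\theta_n)$. Then $(P^n,\theta_n)$ satisfies C2 for large $n$. Moreover, with $\delta=\hat\theta_n-\theta_n$:

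**(a)** $\delta=-J_n\bar l'(\theta_n)+O_L(n^{-1})$.

**(b)** $n\operatorname{cov}(\hat\theta_n)=J_n+O(n^{-1})$.

**(c)** $F_n(\hat\theta_n)^{-1}(r,s)=g_n(\theta_n)+\nabla g_n(\theta_n)^T\delta+O_L(n^{-1})$.

**(d)** $\bar H(\hat\theta_n)^{-1}(r,s)=g_n(\theta_n)+\nabla g_n(\theta_n)^T\delta-\bar a_n+O_L(n^{-1})$.

*Proof*: Let $D_n(\theta)=E[l(\theta)-l(\theta_n)]$. These functions converge in $C^2$ to the Kullback–Leibler divergence of $P_{\theta^*}$ from $P_\theta$. They vanish, together with their gradients, at $\theta_n$. By C2 and compactness, there is $c>0$ such that $D_n(\theta)\ge c|\theta-\theta_n|^2$ on $\Theta$ for large $n$. This proves the first assertion.

Section 1.4.1 gives $G_n:=\sup_\theta|\bar l'(\theta)-El'(\theta)|=O_L(n^{-1/2})$. Since $\bar l(\hat\theta_n)\le\bar l(\theta_n)$,

$$c|\delta|^2\le D_n(\hat\theta_n)\le G_n|\delta|.$$

Thus $\delta=O_L(n^{-1/2})$. Outside an event whose probability is $O(n^{-k})$ for every $k$, the MLE is interior and both FIMs at the MLE have eigenvalues bounded away from zero. That event is negligible in (a)–(d), because $\Theta$ is bounded and our inverses have norm at most $n$.

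Expanding $\bar l'(\hat\theta_n)=0$ about $\theta_n$ gives $\delta=\delta_1+\delta_2+O_L(n^{-3/2})$, where

$$\delta_1=-J_n\bar l',\qquad \delta_2=-J_n\big\{(\bar l''-El'')\delta_1+\tfrac12(El''')[\delta_1,\delta_1]\big\}.$$

This proves (a). We have $E(\delta_1\delta_1^T)=J_n/n$ and $E\delta=O(n^{-1})$. A product of three centered i.i.d. averages has expectation $O(n^{-2})$, so $E(\delta_1\delta_2^T)=O(n^{-2})$. The remaining contributions to the covariance are also $O(n^{-2})$, which proves (b).

Part (c) is Taylor's formula. For (d), the identity $\partial_iF_n=E(\partial_il'')-E(l''\partial_il)$ gives

$$\bar H(\hat\theta_n)-F_n(\hat\theta_n)=\bar l''-El''+\sum_iE(l''\partial_il)\,\delta^{(i)}+O_L(n^{-1}),$$

where $\delta^{(i)}$ is the $i$th coordinate of $\delta$. Substitute (a), expand the matrix inverse, and use (2.1). □

Since $a_n$ is orthogonal to the score, the two estimates in (1.1) have local risks $B$ and $B+A$. The first uses the true $F$ and is a benchmark for our algorithms. The proof also applies when $P^n$ is paired with any other sample size tending to infinity.

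For the next lemma, let $U$ be a bounded statistic in a model $Q$, with $E_\theta U=0$ for all $\theta$. For small $|\tau|$, define the model $Q^\tau$ by $dQ^\tau_\theta=(1+\tau U)\,dQ_\theta$. It has the same functions $l(\cdot,x)$ as $Q$, and it depends continuously on $\tau$. Put

$$Z_n=n^{-1/2}\sum_{i=1}^n\frac{U(X_i)}{1+\tau U(X_i)},$$

and define

$$i_n(\theta,\tau)=\begin{cases}E_{\theta,\tau}\big[\{E_{\theta,\tau}(Z_n\mid L)\}^2\big]&\text{for whole-sample algorithms},\\ E_{\theta,\tau}(Z_n^2)&\text{for per-measurement algorithms}.\end{cases}$$

**Lemma 2**

Let $Q$ satisfy C2, and let $I>0$. Suppose that

$$\limsup_n\{i_n(\theta_n,\tau_n)+N\,i_n(\vartheta_n,\tau_n)\}\le I$$

for all sequences $\theta_n\to\theta^*$, $\tau_n\to0$, and $\vartheta_n\in\Theta$. Then every algorithm of the corresponding class satisfies

$$R_-(T;Q)\ge B_Q+\{E_{\theta^*}(b_QU)\}^2/I,$$

where $B_Q$ and $b_Q$ are computed in $Q$.

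*Proof*: Consider first a whole-sample algorithm. Let

$$w_\tau(L)=E_{\theta^\circ,0}\Big[\prod_i\{1+\tau U(X_i)\}\,\Big|\,L\Big].$$

The algorithm sees its random seed and $L_0,\dots,L_N$. Relative to their law at $(\theta^\circ,0)$, their law at $(\theta,\tau)$ has density

$$e^{-L_0(\theta)}\prod_{j=0}^Nw_\tau(L_j).$$

The score for $\theta$ is $-L_0'(\theta)$. Its covariance is $nF^\tau(\theta)$, where

$$F^\tau(\theta)=F(\theta)+\tau E_\theta(Ul''(\theta)).$$

At every parameter value, $\partial_\tau\log w_\tau(L)=\sqrt n\,E(Z_n\mid L)$, which has mean zero. The score for $\tau$ is therefore a sum of martingale differences. Its variance is at most

$$n\Big\{i_n(\theta,\tau)+N\sup_\vartheta i_n(\vartheta,\tau)\Big\}.$$

The covariance between the two scores is $-nE_\theta(Ul')=n\nabla E_\theta U=0$.

For a per-measurement algorithm, reveal the observations themselves, which can only help it. The same statements hold, with one factor $1+\tau U$ for each real or simulated observation.

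Let $\psi(\theta,\tau)=F^\tau(\theta)^{-1}(r,s)$ and $c=E_{\theta^*}(b_QU)$. Then $\nabla\psi(\theta^*,0)=(\nabla g_Q,-c)$. On a sufficiently small closed ball around $(\theta^*,0)$, Lemma 1(b) and compactness show that the scaled covariance is $\psi+O(n^{-1})$ uniformly. We may thus use $\psi$ as the target.

If $B_Q+c^2/I=0$, there is nothing to prove. Otherwise, apply (1.2) with a prior on this ball and $v=(J_Q\nabla g_Q,-c/I)$. Multiply by $n$, let $n\to\infty$, and then shrink the ball. The information of the prior disappears in the first limit, and we obtain

$$R_-(T;Q)\ge\frac{(B_Q+c^2/I)^2}{B_Q+c^2/I}.\qquad\square$$

Call a model *polynomial* if it has finitely many outcomes whose probabilities are polynomials in $\theta$, positive on $\Theta$.

**Lemma 3**

Every model satisfying C1 is a limit of polynomial models.

*Proof*: Since $C^4(\Theta)$ is separable, there are increasing finite $\sigma$-fields $\mathcal G_k$ that generate the $\sigma$-field of $l(\cdot,X)$. Reporting only the atom of $\mathcal G_k$, with null atoms discarded, gives a finite model. Its likelihood ratio is $\rho^k=E_{\theta^\circ}(\rho\mid\mathcal G_k)$.

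We have $\|\rho\|_{C^4}\le CM^5$. The convergence theorem for conditional expectations of an integrable Banach-valued variable gives $\rho^k\to\rho$ in $C^4$ almost surely. Hence $\log\rho^k\to\log\rho$ in $C^4$ almost surely. By Jensen's inequality,

$$\|\rho^k\|_{C^4}\le CE(M^5\mid\mathcal G_k),\qquad \|1/\rho^k\|_\infty\le E(M\mid\mathcal G_k).$$

Every moment of the new envelope is consequently bounded in $k$, so the finite models converge to $P$. Finally, approximate all but one of the probabilities of a finite model by polynomials in $C^4$, and define the last by subtraction. □

The next lemma is the main construction.

**Lemma 4**

Let $P$ be a polynomial model satisfying C2, and let $\eta>0$. There are models $Q_\varepsilon\to P$ as $\varepsilon\downarrow0$, each with a bounded statistic $U$, such that:

**(a)** $E_\theta U=0$ for all $\theta\in\Theta$.

**(b)** $E^{Q_\varepsilon}_{\theta^*}(Ul'')=E^P_{\theta^*}(al'')$.

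**(c)** For whole-sample algorithms and each fixed $\varepsilon$, we have $\limsup_n i_n(\vartheta_n,\tau_n)\le A+\eta$ whenever $\vartheta_n\in\Theta$ and $\tau_n\to0$.

*Proof*: Let $X\in\{1,\dots,m\}$ have probabilities $\pi_j(\theta)$.

*Step 1: A polynomial extension of $a$.* We construct polynomials $u_1,\dots,u_m$ with $u_j(\theta^*)=a(j)$ such that, throughout $\Theta$,

$$\sum_j\pi_ju_j=0,\qquad\sum_ju_j\nabla\pi_j=0,\qquad\sum_j\pi_ju_j^2\le A+\eta. \tag{2.5}$$

Start from the residuals

$$a(j)-E_\theta a-E_\theta\big(a\,l'(\theta)^T\big)F(\theta)^{-1}l'(\theta,j).$$

These are rational functions of $\theta$ whose denominators do not vanish at $\theta^*$. They equal $a(j)$ at $\theta^*$ and satisfy the first two identities in (2.5). Multiply them by a common polynomial that clears the denominators and equals one at $\theta^*$. Then multiply by

$$\big(1-|\theta-\theta^*|^2/\operatorname{diam}(\Theta)^2\big)^k.$$

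Both identities are preserved. As $k\to\infty$, the maximum of $\sum_j\pi_ju_j^2$ tends to its value $A$ at $\theta^*$. A large $k$ therefore gives (2.5).

Differentiating the first identity and subtracting the second yields

$$\sum_j\pi_j\nabla u_j=0. \tag{2.6}$$

*Step 2: The tag.* Write $u_j(\theta)=\sum_{\alpha\in\mathcal A}u_{j\alpha}\theta^\alpha$, where $\mathcal A$ is a finite set of multi-indices. For small $\varepsilon>0$, let $K$ be independent of $X$, with

$$P_\theta(K=\alpha)=\varepsilon\theta^\alpha\quad(\alpha\in\mathcal A),\qquad P_\theta(K=\varnothing)=1-\varepsilon\sum_{\alpha\in\mathcal A}\theta^\alpha.$$

Define $U=u_{X\alpha}/\varepsilon$ when $K=\alpha$, and $U=0$ when $K=\varnothing$. Then

$$E_\theta(U\mid X)=u_X(\theta), \tag{2.7}$$

so (2.5) gives (a).

Let $e_j$ be the $j$th unit vector of $\mathbb R^m$. Define $S\in\mathbb R^{m+p+1}$ by $S=(e_X,\alpha,0)$ when $K=\alpha$, and $S=(e_X,0,1)$ when $K=\varnothing$. Up to a factor free of $\theta$, the probability of $(X,K)$ is $\exp\{S^T\beta(\theta)\}$, where

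$$\beta(\theta)=\big(\log\pi_1(\theta),\dots,\log\pi_m(\theta),\ \log t_1,\dots,\log t_p,\ \log P_\theta(K=\varnothing)\big).$$

The essential property of the tag is that

$$\operatorname{cov}_\theta(U,S)=\operatorname{cov}_\theta(u_X(\theta),S)\qquad\text{for every }\theta\in\Theta. \tag{2.8}$$

For the first $m$ coordinates, this follows from (2.7). For the other coordinates, the right side vanishes by independence. On the left side, (2.6) gives

$$E_\theta(US_{m+i})=\sum_j\pi_j\sum_\alpha\alpha_iu_{j\alpha}\theta^\alpha=t_i\sum_j\pi_j\partial_iu_j=0,\qquad 1\le i\le p,$$

while $US_{m+p+1}=0$ identically. This proves (2.8).

*Step 3: The model.* Let $W\sim N(\varepsilon\beta(\theta),I_{m+p+1})$ be independent of $(X,K)$, and let $Q_\varepsilon$ be the model of $(X,K,W)$. Up to an additive constant, its negative log-likelihood is

$$-(S+\varepsilon W)^T\beta(\theta)+\tfrac12\varepsilon^2|\beta(\theta)|^2. \tag{2.9}$$

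As $\varepsilon\downarrow0$, the contributions of $K$ and $W$ to $l$ tend to zero in $C^4$ in probability. The contribution of $K$ is uniformly bounded in $C^4$, and that of $W$ has norm at most $C\varepsilon(1+|W|)$. Hence $Q_\varepsilon\to P$.

Differentiate (2.9) twice and use (a), (2.8), and the independence of $W$. At $\theta^*$ this gives

$$E^{Q_\varepsilon}(Ul'')=-\sum_j\pi_j\,a(j)\,(\log\pi_j)''=E^P(al''),$$

which is (b).

*Step 4: The information in the total log-likelihood.* Fix $\varepsilon$. By passing to subsequences, assume $\vartheta_n\to\vartheta$. Work under $(\vartheta_n,\tau_n)$, and put $Y_n=n^{-1/2}\sum_i(S_i-ES_i)$, where $S_i$ now denotes the vector for observation $i$.

The factor $1+\tau_nU$ does not involve $W$. By (2.9), $L$ is therefore a function of $Y_n+\varepsilon G$, where $G$ is standard normal and independent of $(Z_n,Y_n)$. Let $\phi$ be the density of $\varepsilon G$. Jensen's inequality gives

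$$i_n(\vartheta_n,\tau_n)\le E\big[\{E(Z_n\mid Y_n+\varepsilon G)\}^2\big]=\int\frac{\{E[Z_n\phi(y-Y_n)]\}^2}{E[\phi(y-Y_n)]}\,dy. \tag{2.10}$$

This use of Gaussian smoothing follows the information-theoretic proofs of the central limit theorem; see Barron (1986).

The summands of $(Z_n,Y_n)$ are bounded. Thus $Z_n^2$ is uniformly integrable, and $(Z_n,Y_n)$ converges in distribution to a centered normal pair $(Z,Y)$ with the covariance of $(U,S)$ at $(\vartheta,0)$. It follows that the integrand in (2.10) converges pointwise to the corresponding integrand for $(Z,Y)$.

By Cauchy–Schwarz, the integrand is at most $h_n(y)=E[Z_n^2\phi(y-Y_n)]$. These majorants converge pointwise to $h(y)=E[Z^2\phi(y-Y)]$, and

$$\int h_n=EZ_n^2\to EZ^2=\int h.$$

By the generalized dominated convergence theorem, the right side of (2.10) tends to $E[\{E(Z\mid Y+\varepsilon G)\}^2]$. Normal conditional expectations are linear, so this limit equals

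$$\sup_{v\ne0}\frac{\operatorname{cov}_\vartheta(U,v^TS)^2}{\operatorname{var}_\vartheta(v^TS)+\varepsilon^2|v|^2}.$$

By (2.8), Cauchy–Schwarz, and (2.5), it is at most $\operatorname{var}_\vartheta(u_X(\vartheta))\le A+\eta$. This proves (c). □

We now prepare for per-measurement algorithms. Let

$$\mathcal U=\{U\in L^2(P_{\theta^*}):E_\theta U=0\text{ for all }\theta\in\Theta\}$$

be the space of unbiased estimators of zero (Lehmann and Scheffé, 1950). By C1, it is a closed subspace. Its members are orthogonal to the constants and the score, so $E_{\theta^*}(aU)=E_{\theta^*}(bU)$. Define

$$V_N=\sup_{U\in\mathcal U\setminus\{0\}}\frac{\{E_{\theta^*}(aU)\}^2}{E_{\theta^*}U^2+N\sup_{\vartheta\in\Theta}E_\vartheta U^2}. \tag{2.11}$$

An empty supremum is zero, as is a ratio with infinite denominator. Terms multiplied by $N$ are omitted when $N=0$.

A *scheme* $c=(\xi,\nu)$ consists of a probability measure $\xi$ and a signed measure $\nu$, both finitely supported in $\Theta$. The first specifies where to simulate, and the second specifies a control variate. Write $\rho_\xi=\int\rho_\vartheta\,d\xi(\vartheta)$, and similarly for $\nu$. For $\theta\in\Theta$ and a $p\times p$ matrix $\Gamma$, put

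$$q_\theta=\rho_\theta+N\rho_\xi,\qquad \varphi_c(\theta,\Gamma)=\frac{(\Gamma l''(\theta)\Gamma)(r,s)\,\rho_\theta-\rho_\nu}{q_\theta}.$$

Both quantities can be computed from the function $l(\cdot,x)$ alone. Finally, let

$$v(c)=E_{\theta^\circ}\big[\varphi_c(\theta^*,J)^2q_{\theta^*}\big].$$

The following duality argument is in the spirit of Elfving (1952).

**Lemma 5**

Under C1 and C2, $\inf_c v(c)\le V_N$.

*Proof*: For $U\in\mathcal U$, define

$$\Phi(U,\vartheta)=2E_{\theta^*}(bU)-E_{\theta^*}U^2-NE_\vartheta U^2.$$

Optimizing over scalar multiples of $U$ shows that $V_N=\sup_U\inf_\vartheta\Phi(U,\vartheta)$.

Fix $z>V_N$. Each set $\{U\in\mathcal U:\Phi(U,\vartheta)\ge z\}$ is convex and bounded, and it is closed by Fatou's lemma. These sets are therefore weakly compact. Their intersection is empty, so there are $\vartheta_1,\dots,\vartheta_k$ with $\min_i\Phi(U,\vartheta_i)<z$ for every $U\in\mathcal U$.

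Consequently, the convex set

$$\{y\in\mathbb R^k:\text{ for some }U\in\mathcal U,\ y_i\le\Phi(U,\vartheta_i)\text{ for all }i\}$$

is disjoint from $[z,\infty)^k$. Separation gives probability weights $\xi_i$ such that

$$\sum_i\xi_i\Phi(U,\vartheta_i)\le z \tag{2.12}$$

whenever all the $\Phi(U,\vartheta_i)$ are finite. Since $\Phi\le E_{\theta^*}b^2$, we can make all weights positive at the cost of an arbitrarily small increase in $z$.

Let $\xi$ have these weights, and put $q=q_{\theta^*}$. In $L^2(q\,dP_{\theta^\circ})$, let $U$ be the residual of $b\rho_{\theta^*}/q$ after projection on the closed span of $\{\rho_\vartheta/q:\vartheta\in\Theta\}$. Orthogonality gives $U\in\mathcal U$, and all the $\Phi(U,\vartheta_i)$ are finite. Moreover,

$$\inf_\nu v(\xi,\nu)=E_{\theta^\circ}(U^2q)=E_{\theta^*}(bU)=\sum_i\xi_i\Phi(U,\vartheta_i).$$

Apply (2.12) and let $z\downarrow V_N$. □

## 2.4 Main results

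We begin with algorithms that see only total log-likelihoods.

**Theorem 1**

Suppose that $P$ satisfies C1 and C2, and fix an integer $N\ge0$. Every whole-sample algorithm satisfies

$$R_-(T;P)\ge B+\frac{A}{N+1}, \tag{2.13}$$

and some whole-sample algorithm has $R(T;P)=B+A/(N+1)$.

If $N=0$ or $N\ge p+1$, a single algorithm attains the bound at every such $(P,\theta^*)$. If $1\le N\le p$, the bound is attained by an algorithm that is given the fixed vector $\nabla g(\theta^*)$.

*Remark*: At $N=0$, no function of the likelihood has smaller local risk than the inverse observed FIM, even under Cao's unconditional criterion. With $N$ pseudo-data sets, exactly the fraction $N/(N+1)$ of the advantage $A$ can be recovered. The lower bound is unaffected by the number of log-likelihood evaluations, the choice of perturbations, or the use of feedback.

*Proof*: Suppose first that $P$ is polynomial. For small $\varepsilon$, the model $Q_\varepsilon$ of Lemma 4 satisfies C2. Lemma 2 applies to it with $I=(N+1)(A+\eta)$. As $\varepsilon\downarrow0$, we have $B_{Q_\varepsilon}\to B$, and Lemma 4(b) gives

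$$E(b_{Q_\varepsilon}U)=\big(J_{Q_\varepsilon}E^P(al'')J_{Q_\varepsilon}\big)(r,s)\to E^P(ab)=A.$$

By (2.4),

$$R_-(T;P)\ge B+\frac{A^2}{(N+1)(A+\eta)}.$$

Let $\eta\downarrow0$. Lemma 3, (2.4), and the continuity of $A$ and $B$ extend (2.13) to every $P$ satisfying C1 and C2.

We turn to attainment. For $N=0$, use the inverse observed FIM and Lemma 1.

For $N\ge p+1$, choose $d_1,\dots,d_N\in\mathbb R^p$ that span $\mathbb R^p$ and sum to zero. Let $\hat\theta^{(0)}$ be the MLE of the real data. Simulate data set $j$ at

$$\vartheta_j=\hat\theta^{(0)}+n^{-1/3}d_j,$$

projected onto $\Theta$ if necessary. For $j=0,\dots,N$, let $\hat\theta^{(j)}$ be the MLE of data set $j$. Let $y_j$ be the $(r,s)$ entry of its inverse observed FIM, evaluated at $\hat\theta^{(j)}$. Define

$$\hat h=n^{1/3}\Big(\sum_{j=1}^Nd_jd_j^T\Big)^{-1}\sum_{j=1}^Nd_jy_j,\qquad T_n=\frac1{N+1}\sum_{j=0}^N\big\{y_j-\hat h^T(\hat\theta^{(j)}-\hat\theta^{(0)})\big\}. \tag{2.14}$$

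Let $(P^n,\theta_n)\to(P,\theta^*)$. The event $|\hat\theta^{(0)}-\theta_n|>n^{-1/3}$ has probability $O(n^{-k})$ for every $k$, and $T_n$ is bounded by a power of $n$. We may therefore discard this event. No projection then occurs for large $n$.

Lemma 1 holds along every convergent sequence, so it applies conditionally on the real data, uniformly over the remaining values of $\vartheta_j$. Together with Taylor's formula for $g_n$, it yields

$$y_j=g_n(\theta_n)+\nabla g_n(\theta_n)^T(\hat\theta^{(j)}-\theta_n)-\bar a^{(j)}+O_L(n^{-2/3}).$$

Here $\bar a^{(j)}$ is the average of the residual (2.1), computed at the parameter that generated data set $j$. Since $\sum_jd_j=0$,

$$\hat h=\nabla g_n(\theta_n)+O_L(n^{-1/6}),\qquad\sum_{j=0}^N(\hat\theta^{(j)}-\hat\theta^{(0)})=O_L(n^{-1/2}).$$

Consequently,

$$T_n=g_n(\theta_n)-\nabla g_n(\theta_n)^TJ_n\bar l'(\theta_n)-\frac1{N+1}\sum_{j=0}^N\bar a^{(j)}+O_L(n^{-2/3}), \tag{2.15}$$

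where $\bar l'$ comes from the real data.

The score term has variance $(B+o(1))/n$ and is uncorrelated with $\bar a^{(0)}$. Given the real data, the other $\bar a^{(j)}$ are independent and centered. Every $\bar a^{(j)}$ has variance $(A+o(1))/n$. Lemma 1(b) now gives $R_n\to B+A/(N+1)$.

For $1\le N\le p$, take all $d_j=0$ and replace $\hat h$ in (2.14) by $\nabla g(\theta^*)$. Since $\nabla g_n(\theta_n)\to\nabla g(\theta^*)$, expansion (2.15) holds with a remainder that is $o(n^{-1/2})$ in $L^2$. The same limit follows. □

Access to the separate measurements changes the answer.

**Theorem 2**

Suppose that $P$ satisfies C1 and C2, and fix an integer $N\ge0$. Every per-measurement algorithm satisfies

$$R_-(T;P)\ge B+V_N.$$

A single per-measurement algorithm has $R(T;P)=B+V_N$ at every such $(P,\theta^*)$.

*Remark*: Cauchy–Schwarz in (2.11) gives $0\le V_N\le A/(N+1)$. If the family of distributions of one observation is complete, then $\mathcal U=\{0\}$ and $V_N=0$. The risk of the exact expected FIM is then attained without simulation or integration. For a fixed finite collection of sampling distributions, the control variate used below is that of Owen and Zhou (2000).

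*Proof*: For the lower bound, take a nonzero $U\in\mathcal U$ whose denominator in (2.11) is finite. Since $U$ may be unbounded, we truncate it and repair its mean with a tag.

Let $U_k=U1_{\{|U|\le k\}}$ and $m_k(\theta)=E_\theta U_k$. Then

$$m_k(\theta)=E_{\theta^*}\big[(U_k-U)\rho_\theta/\rho_{\theta^*}\big].$$

By C1 and Cauchy–Schwarz, $\|m_k\|_{C^4}\to0$. Choose positive $\varepsilon_k\to0$ with $\varepsilon_k\ge2\|m_k\|_{C^4}$. For large $k$, append an independent tag $K\in\{-1,0,1\}$ with

$$P_\theta(K=\pm1)=\tfrac12\{\varepsilon_k\pm m_k(\theta)\}.$$

Its contribution to $l$ is uniformly bounded in $C^4$ and vanishes with probability $1-\varepsilon_k$. The resulting models $Q^k$ therefore converge to $P$.

The statistic $\tilde U_k=U_k-K$ is bounded and has mean zero at every $\theta$. It satisfies

$$E_\theta\tilde U_k^2\le E_\theta U^2+\varepsilon_k,\qquad E_{\theta^*}(b_{Q^k}\tilde U_k)\to E_{\theta^*}(bU).$$

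For this statistic, $i_n(\theta,\tau)=E_\theta[\tilde U_k^2/(1+\tau\tilde U_k)]$. Hence Lemma 2 applies with

$$I=E_{\theta^*}U^2+N\sup_\vartheta E_\vartheta U^2+(N+1)\varepsilon_k.$$

Let $k\to\infty$, use (2.4), and take the supremum over $U$. If no eligible $U$ exists, Lemma 2 with $U=0$ gives the required bound $B$.

For attainment, list all schemes with rational weights and support in a fixed countable dense subset of $\Theta$. Allowing repetitions, arrange the list $c_1,c_2,\dots$ so that the measure $\nu$ of $c_k$ has total variation at most $k$. Dominated convergence and Lemma 5 give $\inf_kv(c_k)\le V_N$. The algorithm has three steps.

1. From the first $n_0=\lfloor\sqrt n\rfloor$ real observations, compute the MLE $\tilde\theta$ and the inverse observed FIM $\tilde J$. Among the $c_k$ with $k\le\log n$, select the scheme $\hat c=(\xi,\nu)$ that minimizes the average $\tilde v(c)$ of $\varphi_c(\tilde\theta,\tilde J)^2q_{\tilde\theta}/\rho_{\tilde\theta}$ over these observations.
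2. From the other $n_1=n-n_0$ real observations, compute the MLE $\hat\theta$ and the inverse observed FIM $\hat J$. Generate $nN$ observations at parameters drawn independently from $\xi$.
3. Output $T_n=2\hat J(r,s)-\Psi(\hat\theta,\hat J)$, where the sums below run over the observations in step 2:

$$\Psi(\theta,\Gamma)=\nu(\Theta)+\frac1{n_1}\sum_{\rm real}\varphi_{\hat c}(\theta,\Gamma)+\frac1n\sum_{\rm simulated}\varphi_{\hat c}(\theta,\Gamma).$$

Let $(P^n,\theta_n)\to(P,\theta^*)$, and condition on step 1. Since $q_\theta\ge\rho_\theta\ge1/M$, the function $\varphi_c$ and its first two derivatives in $(\theta,\Gamma)$ are bounded by

$$C(\log n)(1+|\Gamma|)^2M^C,$$

uniformly over the candidate schemes. All remainders below are therefore uniform in $\hat c$.

For fixed $(\theta,\Gamma)$, the definition of $\varphi_c$ gives $E_{\theta^\circ}(\varphi_cq_\theta)=(\Gamma F_n(\theta)\Gamma)(r,s)-\nu(\Theta)$. Thus

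$$E\Psi(\theta,\Gamma)=(\Gamma F_n(\theta)\Gamma)(r,s)+E_{\theta_n}\varphi_{\hat c}(\theta,\Gamma)-E_\theta\varphi_{\hat c}(\theta,\Gamma). \tag{2.16}$$

Write $\varphi=\varphi_{\hat c}(\theta_n,J_n)$. By Lemma 1, $(\hat\theta,\hat J)-(\theta_n,J_n)=O_L(n^{-1/2})$. At $(\hat\theta,\hat J)$, the last two terms of (2.16) therefore sum to

$$E_{\theta_n}(\varphi\,l'^T)(\hat\theta-\theta_n)+O_L(n^{-1}\log n).$$

The first derivatives of $\Psi-E\Psi$ at $(\theta_n,J_n)$ are centered averages, of order $O_L(n^{-1/2}\log n)$. By Taylor's formula, $\Psi-E\Psi$ changes by $O_L(n^{-1}\log n)$ between $(\theta_n,J_n)$ and $(\hat\theta,\hat J)$.

Finally, the identity $2\Gamma-\Gamma F\Gamma=F^{-1}-(\Gamma-F^{-1})F(\Gamma-F^{-1})$ gives

$$2\hat J-\hat JF_n(\hat\theta)\hat J=F_n(\hat\theta)^{-1}+O_L(n^{-1}).$$

Combining these facts with Lemma 1, we obtain

$$T_n-g_n(\theta_n)=-\nabla g_n(\theta_n)^TJ_n\bar l'-\frac1{n_1}\sum_{\rm real}\varphi^\perp-\frac1n\sum_{\rm simulated}(\varphi-E_\xi\varphi)+O_L(n^{-1}\log n).$$

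Here $E_\xi=\int E_\vartheta\,d\xi(\vartheta)$, and $\varphi^\perp$ is the residual of $\varphi$ after projection on the constants and the score at $\theta_n$.

The three leading terms are centered and uncorrelated. Their total variance, multiplied by $n$, is at most

$$\frac n{n_1}\big\{B_n+E_{\theta_n}\varphi^2+NE_\xi\varphi^2\big\}=\frac n{n_1}\{B_n+v_n(\hat c)\}, \tag{2.17}$$

where $B_n$ and $v_n$ are computed at $(P^n,\theta_n)$.

It remains to average over step 1. Lemma 1 at sample size $n_0$, the derivative bound above, and Rosenthal's inequality give $\tilde v(c)-v_n(c)=O_L(n^{-1/4}\log^2n)$ uniformly over the candidates. There are at most $\log n$ of them, so

$$E\max_c|\tilde v(c)-v_n(c)|\to0.$$

For each fixed $k$, it follows that $\limsup_nE\,v_n(\hat c)\le\lim_nv_n(c_k)=v(c_k)$. Taking the infimum over $k$ and using (2.17) and Lemma 1(b) gives $R(T;P)\le B+V_N$. □

# Chapter 3

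# Examples

The first two examples show that both ends of the range $0\le V_N\le A/(N+1)$ occur with $A>0$. The third shows that the best place to simulate can be far from the MLE. All calculations are exact.

## 3.1 Example 1—Gaussian mixture

Consider the model in Cao's Section 3.1,

$$f(x,\theta)=\lambda\phi(x-\mu_1)+(1-\lambda)\phi(x-\mu_2),\qquad\theta=[\lambda,\mu_1,\mu_2]^T,$$

where $\phi$ is the standard normal density. Take a compact box on which $0<\lambda<1$ and $\mu_1<\mu_2$. The function $l$ grows at most linearly in $|x|$, and its derivatives grow at most polynomially, so C1 holds. Condition C2 follows from the linear independence of Gaussian densities and their derivatives at distinct locations.

If $E_\theta U=0$ throughout the box, varying $\lambda$ shows that $\int U(x)\phi(x-\mu_1)\,dx=0$ on an interval of values of $\mu_1$. Completeness of the normal location family gives $U=0$. Hence $V_N=0$ for every $N$.

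On the other hand, $A>0$ for every diagonal entry. Suppose that $A=0$ for the entry $(r,r)$, and put $w=Je_r$. Then $w^Tl''w$ is a linear combination of $1$ and the scores. Since

$$w^Tl''w=(\partial_wf/f)^2-\partial_w^2f/f,$$

the function $(\partial_wf)^2/f$ extends to an entire function of $x$. Thus $\partial_wf$ vanishes at the infinitely many complex zeros of $f$.

Now

$$\partial_wf=\lambda\phi(x-\mu_1)h_1(x)+(1-\lambda)\phi(x-\mu_2)h_2(x)$$

with affine functions $h_1,h_2$. They agree at every zero of $f$, so they are identical. Therefore $\partial_w\log f=\kappa x+\text{constant}$ for some $\kappa$, and

$$e_r=Fw=\kappa\nabla E_\theta X=\kappa\,[\mu_1-\mu_2,\ \lambda,\ 1-\lambda]^T.$$

The right side has either zero or three nonzero coordinates, which is a contradiction.

For the variances in this model, no fixed number of total log-likelihoods attains the local risk $B$. The individual log-likelihoods of the real data attain it with no simulation at all.

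## 3.2 Example 2—Two measuring instruments

In the example of Cox (1958), an instrument $k\in\{1,2\}$ is chosen by a fair coin. We record $k$ and a measurement distributed as $N(\theta,\sigma_k^2)$, where $\sigma_1\ne\sigma_2$. Here

$$F=\tfrac12(\sigma_1^{-2}+\sigma_2^{-2}),\qquad B=0,\qquad a=F^{-2}(\sigma_k^{-2}-F).$$

The distribution of $a$ is free of $\theta$. Taking $U=a$ in (2.11) gives $V_N=A/(N+1)>0$. Separating the measurements therefore brings no first-order gain.

## 3.3 Example 3—Genetic linkage

Let three outcomes have probabilities $(2+\theta)/4$, $(1-\theta)/2$, and $\theta/4$, with $\Theta=[\theta_-,\theta_+]\subset(0,1)$. The space $\mathcal U$ is spanned by the statistic $U$ with values $(1,-1,-3)$. Direct calculation gives

$$E_\theta U^2=1+2\theta,\qquad E_\theta(Ul'')=-\frac3{2\theta(1-\theta)(2+\theta)}.$$

At $\theta^*$, the orthogonal complement of the constants and the score is one-dimensional. Thus $a$ is a nonzero multiple of $U$, and

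$$V_N=\frac{A}{1+N(1+2\theta_+)/(1+2\theta^*)}.$$

For $N\ge1$, this lies strictly between $0$ and $A/(N+1)$. By the projection in Lemma 5, a scheme concentrated at $\vartheta$ has optimal excess risk

$$\frac{A}{1+N(1+2\vartheta)/(1+2\theta^*)}.$$

It is therefore optimal to run every simulation at the endpoint $\theta_+$, wherever the true parameter lies.

# Chapter 4

# Conclusions and Future Work

## 4.1 Conclusions

For i.i.d. models satisfying C1 and C2 and a fixed budget $N$, the local risks (2.3) are as follows.

| Estimate | Local risk |
|---|---|
| Inverse expected FIM, with $F$ known | $B$ |
| Best per-measurement algorithm | $B+V_N$ |
| Best whole-sample algorithm | $B+A/(N+1)$ |
| Inverse observed FIM, which is a best whole-sample algorithm at $N=0$ | $B+A$ |

The first and last rows are Cao's comparison. The middle rows give the exact part of that improvement which can be obtained from log-likelihoods and simulation. The lower bounds do not restrict methods that use further knowledge of the model, such as quadrature applied to a formula for its density.

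## 4.2 Future work

For $1\le N\le p$, our optimal whole-sample algorithm uses $\nabla g(\theta^*)$. We have not determined whether one algorithm can attain (2.13) at all models in that range.

Cao allows independent observations that are not identically distributed. Our lower bounds constrain any algorithm intended for that larger class, since it contains the i.i.d. models. Our attainment results cover only the i.i.d. case.

Finally, the list of schemes in Theorem 2 was chosen to simplify the proof, and we make no claim about its performance at moderate $n$. For fixed $\xi$, choosing $\nu$ is a weighted least-squares problem, which is a natural starting point for a practical implementation.
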